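# A Short Feasibility Proof for an Amended Version of the Modified Augmented Relaxed OPF

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The Modified Augmented Relaxed Optimal Power Flow (MAR-OPF) is a convex model of balanced radial grids with constant-impedance loads. Its main theorem asserts that, under four conditions on the network data, every feasible injection vector admits an AC power flow within the voltage and current limits. This paper gives a three-step argument based on a truncated current equation, with no induction over the network or over a sequence of iterates. Without constant-impedance loads, the argument proves the theorem in full and drops one of its conditions. With such loads, the theorem is false as stated. For that case, it is proved after two amendments: the upper bound on the line flows is evaluated at the upper voltage bound, and the sensitivity matrix accounts for the loads. Two counterexamples show that neither amendment suffices alone. Line resistances and reactances are assumed nonnegative throughout.**

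*Index Terms*— **constant-impedance loads, convex relaxation, fixed point, optimal power flow (OPF), radial networks.**

## I. Introduction

Distribution grids with a large share of inverter-based generation often operate close to their voltage and current limits. Setpoints computed from a convex model of such a grid are useful only if the physical power flow that they produce respects these limits.

Three kinds of guarantees are available: I) conditions under which the second-order cone relaxation is exact at its optimum [2]–[4], II) fixed-point certificates that a power flow exists in a given region [5], [6], and III) augmented relaxations, which impose the limits on auxiliary bounds for the voltages and currents. The Augmented Relaxed OPF of Nick, Cherkaoui, Le Boudec and Paolone [7] is of the third kind. Sekhavatmanesh, Ferrari-Trecate and Mastellone [1] adapted it to constant-impedance loads, which arise as models of droop controllers. Their main result, [1, Theorem I], states that every feasible point of the resulting MAR-OPF yields a feasible point of the original OPF with the same injections.

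The argument in [1] first treats the auxiliary bounds by induction over the tree and then refers to [7] for the rest. There, a power flow iteration is started at the relaxed point. A further lemma bounds the increments, voltages, currents and flows at every iteration, and the auxiliary variables are rebuilt at the limit. Liu and Paolone [8] recently streamlined the summation of the increments and weakened the conditions. Their proof still imports the Jacobian estimate and the two bounding lemmas of [7], and it concerns the model of [7].

The iterates must be tracked because the current equation is well behaved only within the operating limits. Here, the equation is instead truncated at those limits, which makes it a contraction on the whole space. Only its fixed point then has to be examined. The results, for radial networks with nonnegative line resistances and reactances, are as follows:

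- Without constant-impedance loads, [1, Theorem I] is proved as stated, and its norm condition on the sensitivity matrix is removed.
- With constant-impedance loads, [1, Theorem I] is shown to be false. Both the current limit and the lower voltage limit can fail.
- Its full conclusion is proved for such loads after one constraint and one matrix are amended. The amended problem is convex and has the same size.

The reduction to the squared currents, the use of a matrix of Lipschitz constants, and the form of the main condition are due to [7]. Both amendments are counterparts of the way [7] handles line capacitances. Contraction and self-mapping arguments for power flow appear in [5], [6]. Truncating an equation and then showing that the truncation is inactive is a standard device in the method of lower and upper solutions [9]. What is added here is the particular truncation, the direct voltage comparison that it permits, and the counterexamples.

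Section II states the model. Section III contains the theorem and its proof. Section IV shows that the amendments are needed, and Section V concludes. All references to [1] concern its arXiv text.

## II. Convex OPF Formulation

### A. Notations

The network is a tree rooted at the slack bus $0$, whose squared voltage is $v_0>0$. Line $l$ joins bus $l$ to its parent $up(l)<l$. On the non-slack buses, $\mathbf G_{k,l}=1$ if $k=up(l)$ and $\mathbf G_{k,l}=0$ otherwise. The matrix $\mathbf H=(\mathbf I-\mathbf G)^{-1}\ge\mathbf I$ sums a vector over subtrees.

Inequalities and absolute values are entrywise. An inequality between complex vectors holds separately for the real and imaginary parts. The Frobenius norm is denoted by $\|\cdot\|$.

The squared voltage and current magnitudes are $v_l$ and $f_l$, and $S_l=P_l+jQ_l$ is the power entering line $l$ from $up(l)$. The line impedance is $z_l=r_l+jx_l\neq0$, with $r,x\ge0$. Bus $l$ absorbs $s_l+y_lv_l$. Here $y=g+jb$ describes the constant-impedance loads, with $g,b\ge0$ (other signs are covered in Section III.C). The vector $s=p+jq$ is the constant-power load minus the generation. The generation limits give $s\ge s^{min}=p^{min}+jq^{min}$. The remaining limits are $v^{min}>0$, $v^{max}$, $I^{max}$ and $S^{max}=P^{max}+jQ^{max}\ge0$.

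### B. Original and Relaxed OPF

The power flow equations are

$$S=\mathbf H\big(s+\operatorname{diag}(y)v+\operatorname{diag}(z)f\big)\tag{1.a}$$

$$v_l=v_{up(l)}-2(r_lP_l+x_lQ_l)+|z_l|^2f_l\tag{1.b}$$

$$f_l\,v_{up(l)}=|S_l|^2.\tag{1.c}$$

A point is feasible for the *original OPF* if it satisfies (1), $v^{min}\le v\le v^{max}$ and $f\le I^{max}$. The relaxation replaces (1.c) by

$$f_l\,v_{up(l)}\ge|S_l|^2.\tag{2}$$

In [1], equations (1.c) and (2) are printed with $v_l$ in place of $v_{up(l)}$. We use the physical form, as do Figure 3 and constraint (3.e) of [1].

### C. MAR-OPF and Its Amendment

The MAR-OPF consists of (1.a), (1.b), (2) and the following constraints, where $\hat v_0=v_0$:

$$\hat S=\mathbf H\big(s+\operatorname{diag}(y)\hat v\big)\tag{3.a}$$

$$\hat v_l=\hat v_{up(l)}-2(r_l\hat P_l+x_l\hat Q_l)\tag{3.b}$$

$$\underline S=\mathbf H\big(s+\operatorname{diag}(y)v\big)\tag{3.c}$$

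$$\bar S=\mathbf H\big(s+\operatorname{diag}(y)v+\operatorname{diag}(z)\bar f\big)\tag{3.d}$$

$$\max\{\underline P_l^2,\bar P_l^2\}+\max\{\underline Q_l^2,\bar Q_l^2\}\le\bar f_l\,v_{up(l)}\tag{3.e}$$

$$v\ge v^{min},\qquad\hat v\le v^{max}\tag{3.f}$$

$$\bar f\le I^{max},\qquad\bar S\le S^{max}.\tag{3.g}$$

The bound $\bar S\le S^{max}$ is listed in [1, (10.m)]. It is included because the conditions of the theorem are expressed through $S^{max}$. The inequality $S\le\bar S$, also listed there, is not needed in the proof and holds in both counterexamples.

The *amended MAR-OPF* is obtained by writing $\hat v$ for $v$ in (3.d):

$$\bar S=\mathbf H\big(s+\operatorname{diag}(y)\hat v+\operatorname{diag}(z)\bar f\big).\tag{3.d$'$}$$

The reason is that the physical voltage can exceed the relaxed voltage $v$. A constant-impedance load then draws more power than (3.d) allows for.

## III. Feasibility Analysis

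### A. Conditions and Statement

The following quantities are those of [1]:

$$\begin{aligned}\mathbf M&=2\operatorname{diag}(r)\mathbf H\operatorname{diag}(g)+2\operatorname{diag}(x)\mathbf H\operatorname{diag}(b)\\ \mathbf N&=2\operatorname{diag}(r)\mathbf H\operatorname{diag}(r)+2\operatorname{diag}(x)\mathbf H\operatorname{diag}(x)-\operatorname{diag}(|z|^2)\end{aligned}\tag{4}$$

$$\mathbf D=(\mathbf I-\mathbf G^T+\mathbf M)^{-1}\mathbf N\tag{5}$$

$$\pi_l=\frac{\max\{P_l^{max},|\mathbf Hp^{min}|_l\}}{v_l^{min}},\quad\varrho_l=\frac{\max\{Q_l^{max},|\mathbf Hq^{min}|_l\}}{v_l^{min}},\quad\vartheta_l=\pi_l^2+\varrho_l^2\tag{6}$$

$$\mathbf E=2\operatorname{diag}(\pi)\mathbf H\operatorname{diag}(r)+2\operatorname{diag}(\varrho)\mathbf H\operatorname{diag}(x)+\operatorname{diag}(\vartheta)\mathbf D.\tag{7}$$

The hypotheses of [1, Theorem I] are

$$\|\mathbf H^T\mathbf M\|<1\tag{8.a}$$

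$$\mathbf D\ge0\tag{8.b}$$

$$\|\mathbf E\|<1\tag{8.c}$$

$$\mathbf{DE}\le\eta\mathbf D\quad\text{for some }\eta<1/2.\tag{8.d}$$

By (8.a), the matrix $\mathbf I-\mathbf G^T+\mathbf M=(\mathbf I-\mathbf G^T)(\mathbf I+\mathbf H^T\mathbf M)$ is invertible. So is $\mathbf D$, because $\mathbf N$ is triangular with diagonal $|z|^2$.

The matrix $\mathbf E$ omits the change in the line flows that occurs when the loads respond to the voltage. The second amendment restores it. Let

$$\mathbf A=(\mathbf H-\mathbf I)\operatorname{diag}(z)-\mathbf H\operatorname{diag}(y)\mathbf D,$$

$$\mathbf E'=2\operatorname{diag}(\pi)|\Re\mathbf A|+2\operatorname{diag}(\varrho)|\Im\mathbf A|+\operatorname{diag}(\vartheta)\mathbf D,\tag{7$'$}$$

and replace both (8.c) and (8.d) by the single condition

$$\mathbf{DE}'\le\tfrac12\mathbf D.\tag{8.d$'$}$$

It too can be checked before the optimization problem is solved.

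**Theorem I:** *Assume (8.a), (8.b) and (8.d′). For every feasible point of the amended MAR-OPF, there is a solution $(S^*,v^*,f^*)$ of (1) with the same $s$ such that*

$$v\le v^*\le\hat v,\qquad0\le f^*\le\bar f,\qquad\underline S\le S^*\le\bar S.$$

*In particular, this solution is feasible for the original OPF.*

### B. Proof of Theorem I

Fix the feasible point. For a real vector $\phi$, let $S(\phi),v(\phi)$ solve the linear equations (1.a), (1.b) with $\phi$ in place of $f$. Let $W(\phi)=S(\phi)-\operatorname{diag}(z)\phi$ be the power at the receiving ends. Subtracting (1.a), (1.b) from (3.a), (3.b) gives $(\mathbf I-\mathbf G^T+\mathbf M)(\hat v-v(\phi))=\mathbf N\phi$. Hence the solution exists and is unique, $v(f)=v$, and

$$v(\phi)=\hat v-\mathbf D\phi,\qquad W(\phi)=\hat S+\mathbf A\phi.\tag{9}$$

Multiplying (1.b) by $\phi_l$ and expanding $|S_l-z_l\phi_l|^2$ shows that the current equation has the same residual at both ends of a line:

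$$\phi_l\,v_{up(l)}(\phi)-|S_l(\phi)|^2=\phi_l\,v_l(\phi)-|W_l(\phi)|^2.\tag{10}$$

**Step 1: The truncated equation has a solution.** Define

$$\Phi_l(\phi)=\min\left\{\bar f_l,\ \frac{\min\{|\Re W_l(\phi)|,\pi_lv_l^{min}\}^2+\min\{|\Im W_l(\phi)|,\varrho_lv_l^{min}\}^2}{\max\{v_l(\phi),v_l^{min}\}}\right\}.$$

As a function of $\Re W_l$, $\Im W_l$ and $v_l$, the fraction has the global Lipschitz constants $2\pi_l$, $2\varrho_l$ and $\vartheta_l$, respectively. By (9) and (8.b),

$$|\Phi(\phi)-\Phi(\psi)|\le\mathbf E'|\phi-\psi|\qquad\text{for all }\phi,\psi.\tag{11}$$

Since $\mathbf D$ is nonnegative and invertible, $\mathbf 1^T\mathbf D|\phi|$ is a norm. By (11) and (8.d′), $\Phi$ contracts this norm by the factor $1/2$. Banach's fixed-point theorem gives $f^*=\Phi(f^*)$. As $\bar f\ge0$ by (3.e), we have $0\le f^*\le\bar f$. Write $S^*,v^*,W^*$ for the values at $f^*$.

**Step 2: The voltages lie between $v$ and $\hat v$.** By (2), (3.f) and (10), $\Phi_l(f)\le|W_l(f)|^2/v_l\le f_l$. Thus $d=f^*-f$ satisfies

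$$d\le\Phi(f^*)-\Phi(f)\le\mathbf E'|d|.$$

The right side is nonnegative, so $d+|d|=2\max\{d,0\}\le2\mathbf E'|d|$. Multiplying by $\mathbf D\ge0$ and using (8.d′) gives

$$\mathbf Dd+\mathbf D|d|\le2\mathbf{DE}'|d|\le\mathbf D|d|.$$

Therefore $v^*=v-\mathbf Dd\ge v$. Also, $v^*=\hat v-\mathbf Df^*\le\hat v$.

**Step 3: The truncation is inactive.** Insert $v\le v^*\le\hat v$ and $0\le f^*\le\bar f$ into (1.a), and compare with (3.c) and (3.d′). Since $y,z\ge0$ and $\mathbf H\ge\mathbf I$,

$$\mathbf Hs^{min}\le\underline S\le W^*\le S^*\le\bar S\le S^{max}.\tag{12}$$

By (6), (12) and $v^*\ge v^{min}$, the fraction in $\Phi_l(f^*)$ is not truncated, so

$$f_l^*=\min\{\bar f_l,\ |W_l^*|^2/v_l^*\}.$$

The residual (10) at $f^*$ is therefore nonpositive, and it is zero if $f_l^*<\bar f_l$. If $f_l^*=\bar f_l$, then Step 2, (3.e) and (12) give

$$f_l^*\,v^*_{up(l)}\ge\bar f_l\,v_{up(l)}\ge|S_l^*|^2,$$

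so the residual is again zero. Hence (1.c) holds on every line. The voltage and current limits follow from (3.f) and (3.g). ∎

### C. Consequences for the Unamended Problem and Extensions

**Corollary I:** *If $y=0$, then [1, Theorem I] holds as stated. Condition (8.c) can be dropped, and $\eta=1/2$ is allowed.*

**Proof:** Constraints (3.d) and (3.d′) coincide. Moreover, $\mathbf E'\le\mathbf E$, so (8.d) implies (8.d′). ∎

The unamended problem is also safe when the lines above the constant-impedance loads export power, in the following sense.

**Corollary II:** *Assume (8.a), (8.b) and (8.d′). Take a feasible point of the unamended MAR-OPF, and let $P'+jQ'$ be the right side of (3.d′). Suppose that $P'_l\le0$ whenever $(\mathbf Hg)_l>0$, and that $Q'_l\le0$ whenever $(\mathbf Hb)_l>0$. Then the original OPF has a feasible point with the same $s$.*

**Proof:** By (9), $v\le\hat v$. So for each $l$, either $P'_l=\bar P_l$ or $\underline P_l\le P'_l\le0$, and likewise for $Q'_l$. Replacing $\bar S$ by $P'+jQ'$ thus preserves (3.e) and (3.g), and Theorem I applies. ∎

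*Loads of either sign.* The assumption $g,b\ge0$ enters the proof of Theorem I only through (12). If $g_l<0$, use $g_l\hat v_l$ in (3.c) and $g_lv_l$ in (3.d′), and replace $p_l^{min}$ by $p_l^{min}+g_lv_l^{max}$ in (6) and (12). Treat $b_l<0$ in the same way. The proof is then unchanged.

*Conditions of the type in [8].* Condition (8.d′) can be replaced by the requirements that $\mathbf E'$ has spectral radius below one and that $\mathbf{DR}\le\mathbf D$, where $\mathbf R=\sum_{k\ge1}(\mathbf E')^k$. In Step 1, a power of $\Phi$ is then a contraction. In Step 2, put $\delta=f-\Phi(f)\ge0$ and $w=|f^*-\Phi(f)|$. Then (11) gives $w\le\mathbf E'(w+\delta)$, so $w\le\mathbf R\delta$ and $\mathbf Dd\le\mathbf Dw-\mathbf D\delta\le0$.

## IV. Necessity of the Amendments

Each example below satisfies (8.a)–(8.d) and has a feasible MAR-OPF point whose injections are infeasible for the original OPF. Each therefore contradicts [1, Theorem I]. In both, the network is a chain, $v_0=1$, $v_l^{max}=1.1$ and $s^{min}=s$.

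### A. Example I: Amending the Matrix Alone Is Not Enough

Take two lines with

$$z_1=z_2=0.1j,\quad s=(1,-1),\quad y=(0,1),$$

$$v_l^{min}=0.9,\quad S_l^{max}=1+0.2j,\quad I^{max}=(0.97,\,1).$$

Then $\mathbf M=0$, $\hat v=(1,1)$, $\pi_l=10/9$ and $\varrho_l=2/9$. Direct evaluation gives

$$\mathbf D=0.01\begin{pmatrix}1&2\\1&3\end{pmatrix},\qquad0\le\mathbf E,\mathbf E'\le\begin{pmatrix}0.06&0.14\\0.06&0.14\end{pmatrix}.$$

Thus $\mathbf{DE},\mathbf{DE}'\le0.24\,\mathbf D$, and (8.a)–(8.d) and (8.d′) all hold.

Choose $f=\bar f=I^{max}$. This gives

$$v=(0.9703,\,0.9603),\qquad S=\bar S=(0.9603+0.197j,\ -0.0397+0.1j),\qquad\underline S=\Re S.$$

Since $|S_1|^2<0.962$ and $|S_2|^2<0.012$, the point is feasible for the unamended MAR-OPF.

Suppose that a solution of (1) with this $s$ has $f^*\le I^{max}$. By (9), $0.96\le v_2^*\le1$. By (10), $f_2^*=(1-v_2^*)^2/v_2^*<0.002$. Applying (9) again gives $v_2^*>0.99$. But $P_1^*=v_2^*$, so

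$$f_1^*\ge(v_2^*)^2>0.98>I_1^{max},$$

a contradiction.

The appendix of [1] assumes informally that a generator at a leaf injects net power. This does not exclude the example, because bus 2 injects $1-v_2>0$.

### B. Example II: Amending the Constraint Alone Is Not Enough

Take three lines and a small $t>0$, with

$$z=(t^3,\ r_2+jt,\ t+jt),\quad r_2=2t^2-\tfrac{11}{2}t^3,\quad s=(0,0,-1),\quad y=(0,0,2).\tag{13}$$

The Appendix gives limits for which (8.a)–(8.d) hold and both versions of the MAR-OPF are feasible. Nevertheless, every power flow within the current limits violates the lower voltage limit at bus 1. Removing the fictitious losses on line 2 raises the voltage at bus 3. The load there and the losses on line 3 then grow enough to lower the voltage at bus 1.

## V. Conclusion

Truncating the current equation reduces the feasibility analysis to one contraction, one voltage comparison and one check at the fixed point. For radial networks with nonnegative line resistances and reactances, this proves [1, Theorem I] in full when there are no constant-impedance loads. With such loads, the statement is false, and its conclusion holds once (3.d′) and (8.d′) are adopted. The numerical effect of the amendments on the test feeders of [1], and the switching between droop segments in [1, Theorem II], are not examined here.

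## VI. Appendix: Verification of Example II

All estimates are for $t\to0$.

**The matrix $\mathbf D$.** For the data (13), equation (5) says that $\Delta=\mathbf D\phi$ solves

$$\begin{aligned}\Delta_1&=t^6\phi_1+2t^3(r_2\phi_2+t\phi_3-2\Delta_3),\\ \Delta_2&=\Delta_1+(r_2^2+t^2)\phi_2+2t^2\phi_3+2r_2(t\phi_3-2\Delta_3),\\ \Delta_3&=\Delta_2+2t^2\phi_3-4t\Delta_3.\end{aligned}$$

Adding these equations determines $\Delta_3$. In particular, $\mathbf D_{3,2}=t^2-4t^3+O(t^4)$, and hence $\mathbf D_{1,2}=2t^3(r_2-2\mathbf D_{3,2})=5t^6+O(t^7)$. Up to a factor $1+O(t)$ in each entry,

$$\mathbf D=\begin{pmatrix}t^6&5t^6&2t^4\\t^6&t^2&2t^2\\t^6&t^2&4t^2\end{pmatrix}.\tag{14}$$

**The relaxed point.** Set $\bar f=I^{max}=(2,2,2)$ and $f_2=2$. Choose $f_1,f_3$ so that (1.c) holds on lines 1 and 3. At $t=0$, these two equations read $f_1=f_3=1$. The implicit function theorem therefore gives a solution $f_1,f_3=1+O(t)$.

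All voltages and complex flows, including the auxiliary ones, equal $1+O(t)$. So (2) holds on line 2, and (3.e) holds on every line. Set $v^{min}=v$, and let $S^{max}$ be the right side of (3.d′). The point is then feasible with either (3.d) or (3.d′).

**The conditions.** We have $\mathbf M=O(t)$, $\pi_l=1+O(t)$ and $\varrho_l=O(t)$. Thus

$$\mathbf E=\begin{pmatrix}O(t^3)&O(t^2)&O(t)\\O(t^6)&O(t^2)&O(t)\\O(t^6)&t^2+O(t^3)&O(t)\end{pmatrix}.$$

By (14), the ratio $(\mathbf{DE})_{k,l}/\mathbf D_{k,l}$ tends to $2/5$ for $(k,l)=(1,2)$ and to zero otherwise. Hence (8.a)–(8.d) hold for small $t$, with $\eta=0.45$.

**Infeasibility.** Consider any solution of (1) with the same $s$, positive voltages and $f^*\le I^{max}$. Its voltages and flows are $1+O(t)$ by (9), and so is $f^*$ by (1.c). Thus

$$d=f^*-f=\big(O(t),\ -1+O(t),\ O(t)\big),\qquad v_3^*-v_3=-(\mathbf Dd)_3=t^2+O(t^3).$$

By (10), both points satisfy $f_3=(2v_3-1)^2/v_3$. This function has derivative $3$ at $v_3=1$, so $d_3=3t^2+O(t^3)$. The first row of (14) now gives

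$$v_1^*-v_1^{min}=-(\mathbf Dd)_1=5t^6-6t^6+O(t^7)<0.$$

The original OPF therefore has no feasible point with these injections. ∎
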